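\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{D-1}}
\newcommand{\hw}{\hat w}
\newcommand{\htau}{\hat\tau}
\newcommand{\hP}{\widehat P}
\newcommand{\hW}{\widehat W}
\newcommand{\hG}{\widehat G}
\newcommand{\hM}{\widehat M}
\newcommand{\NGD}{N_{\mathrm{GD}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Finite Sample Identification\\ for Wide Shallow Networks with Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
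\maketitle

\begin{abstract}
Fornasier, Klock, Mondelli and Rauchensteiner showed how to recover a two-layer network with biases, $D$ inputs and almost $D^2$ random neurons from finitely many queries. We give a short proof of their main theorem, for the same algorithm, from textbook facts alone. The contraction principle replaces the landscape analysis of the subspace power method. Completing a square replaces the comparison of two gradient descent trajectories. The Gaussian Poincar\'e inequality replaces the term-by-term estimate of a Hermite series. The proof also yields a weight error that is linear in the accuracy of numerical differentiation, and a shift bound with an explicit rate. Finally, we show that in one range of parameters the unspecified rate in the original bound must be allowed to depend on the number of gradient steps.
\end{abstract}

\section{Introduction}

Fitting a neural network to data is hard in the worst case. The \emph{teacher-student model} isolates a more structured question: if the data are values of an unknown network, can its parameters be recovered? For two-layer networks this becomes delicate once the number $m$ of neurons exceeds the input dimension $D$, because the weights are then linearly dependent.

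Fornasier, Klock, Mondelli and Rauchensteiner \cite{FKMR} answered the question for
\begin{equation}\label{eq:f}
f(x)=\sum_{k=1}^m g(\ip{w_k}{x}+\tau_k),\qquad x\in\R^D,
\end{equation}
with random unit weights $w_k$, bounded shifts $\tau_k$ and $m\log^2m=O(D^2)$. Their algorithm looks for rank-one matrices near the span of the Hessians of $f$. It then solves two linear systems for the signs and shifts, and refines the shifts by gradient descent.

\paragraph{Main contributions.}
We reprove the main theorem of \cite{FKMR} with the same range of parameters, error bounds and success probability. The proof uses no result of \cite{FKMR} or of the tensor decomposition literature. The standard facts that it does use are stated in Appendix~\ref{app:aux}.

\begin{theorem}[Informal]
Let $m\log^2m$ be at most a small multiple of $D^2$. Suppose that derivatives are computed with a small inverse polynomial accuracy $\epsilon$. Then, with high probability, the algorithm of \cite{FKMR} finds every weight up to an error $O(m\epsilon)$, and its shifts approach the true ones geometrically up to an error $O(m^2\epsilon)$.
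\end{theorem}

Two points in the original statement need care. First, strict monotonicity of $g''$ has to mean that $g'''$ does not vanish, which is how \cite{FKMR} uses it. Second, the shift bound holds for \emph{some} rate $\xi<1$, quantified after the number of gradient steps, and we prove it in that form. We can take $\xi$ independent of the number of steps unless $m<(D/\log m)^{3/2}$ and there are more than $m^4$ training samples. That stronger assertion cannot be proved for all parameters: Proposition~\ref{prop:counter} is a counterexample.

\paragraph{Related work.}
Identifiability from the whole input-output map goes back to Sussmann \cite{Sus}. Tensor methods give finite sample guarantees for narrower networks \cite{JSA,ZSJBD}, and the span of the Hessians was used for $m\le D$ in \cite{FVD}. Kileel and Pereira \cite{KP} introduced the subspace power method, proved that it converges, and showed that the true components are attracting fixed points when there is no noise. Its perturbed objective was studied in \cite{FFKR} and, for nearly quadratic $m$, by Kileel, Klock and Pereira \cite{KKP}. The proof in \cite{FKMR} imports the main results of \cite{KP,KKP}, and we know of no other proof of the theorem. Recently, Grohs and Tr\"odler \cite{GT} obtained stable sampling and local convergence for $\tanh$ networks of any depth, with constants that depend on the architecture and the sample points.

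\paragraph{Technical tools and innovations.}
\emph{\underline{Weight identification:}} We do not classify critical points. Every vector accepted by the algorithm lies in a cap of radius $1/8$ around some $\pm w_k$, and on that cap the iteration is a contraction. This gives existence, uniqueness, convergence and the error bound at once. To locate the accepted vectors we split their correlations with the weights into large and small ones, an idea taken from \cite[Lemma 11]{KKP}. We also need a lower bound on a Gram matrix. A sharper bound, based on the same centering, is \cite[Lemma 2.1]{BMMP}; we prove what we need by the method of Ahlswede and Winter \cite{AW}.

\emph{\underline{Shift identification:}} Three short lemmas take the place of the ten in \cite[Appendix C]{FKMR}. Following the classical analysis of the Landweber iteration \cite{HNS}, we track the distance to the true shifts directly. The weight errors then enter through one number, the loss at the true shifts, and two applications of the Poincar\'e inequality bound it. Hermite expansions serve only to bound a kernel matrix from below, as in \cite{OS,FKMR}.

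\paragraph{Notation.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $u\otimes v=uv^\top$. Matrices of size $D\times D$ are also treated as vectors in $\R^{D^2}$. The symbols $X\in\R^D$ and $Z\in\R$ denote standard Gaussians, and $L^2$ refers to Gaussian measure. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $g$ and the shift bound $\tau_\infty$. The constants $C,D_0$ have the same dependence and are chosen last, sufficiently large. Throughout,
\begin{equation}\label{eq:regime}
m\ge D\ge D_0,\qquad Cm\log^2m\le D^2 .
\end{equation}

\section{Network model and main result}\label{sec:model}

In \eqref{eq:f}, the columns of $W=[w_1|\dots|w_m]$ are independent and uniform on $\Sph$, and the shifts are arbitrary points of $\mathcal I=[-\tau_\infty,\tau_\infty]$. We keep the labels of \cite{FKMR}, but list only the parts of the assumptions that we use.

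\begin{enumerate}[label=\textbf{(M\arabic*)}]
\item $g\in\mathcal C^3(\R)$, $\kappa:=\max_{n=1,2,3}\|g^{(n)}\|_\infty<\infty$, and $g''$ is strictly monotone on $\mathcal I$ in the sense that $\vartheta:=\min_{\mathcal I}|g'''|>0$.
\item $g'$ is not affine.
\item The $m$-th largest eigenvalue of $\E[\operatorname{vec}(\nabla^2f(X))^{\otimes2}]$ is at least $\alpha>0$.
\end{enumerate}

The lower bound on $|g'''|$ is the form of (M1) invoked in \cite[Appendix B]{FKMR}. It cannot be dropped: if $g'''(0)=0$, the sign rule in Step~2 below returns $0$. Access to the network is modeled as follows.

\begin{enumerate}[label=\textbf{(G\arabic*)}]
\item The number $m$ is known, and $f$ and $g$ can be evaluated exactly.
\item Derivatives are approximated by linear operators $\Delta^n$ of accuracy $\epsilon$. That is, for $w\in\Sph$, $x\in\R^D$, $b\in\mathcal I$, $|a|\le1$ and $n=2,3$,
\[
\big\|(\Delta^2-\nabla^2)[g(\ip w\cdot+b)](x)\big\|_F\lesssim\epsilon,\qquad
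\big|\Delta^n[g(a\,\cdot+b)](0)-a^ng^{(n)}(b)\big|\lesssim\epsilon .
\]
\end{enumerate}

\begin{algo}[Network reconstruction, from \cite{FKMR}]\label{alg}\leavevmode
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Let the columns of $\hM$ be the values of $\Delta^2f$ at $N_h$ independent standard Gaussian points. Let $\hP$ project orthogonally onto its $m$ leading left singular vectors. For $u\in\Sph$ put
\[
F(u)=\|\hP(u\otimes u)\|_F^2,\quad \Phi(u)=\hP(u\otimes u)\,u,\quad
T(u)=\frac{u+2\gamma_0\Phi(u)}{\|u+2\gamma_0\Phi(u)\|}.
\]
Iterate $T$ from a uniformly random point to its limit $u$. Keep $u$ if $F(u)>\beta$ and neither $u$ nor $-u$ has been kept before. Restart until there are $m$ vectors $u_1,\dots,u_m$.
\item For $n=2,3$ put $\hG_n=(\ip{u_k}{u_l}^n)_{k,l}$ and $\hat c_n=\hG_n^{-1}\big(\Delta^n[f(\cdot\,u_k)](0)\big)_k$. Set
\[
\hw_k=\operatorname{sign}\big(\hat c_{3,k}\,g'''(0)\big)u_k,\qquad
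\htau^{(0)}_k=\operatorname*{argmin}_{b\in\mathcal I}|g''(b)-\hat c_{2,k}| .
\]
\item Draw new independent standard Gaussian points $x_1,\dots,x_N$, and put
\[
\hat f(x,\theta)=\sum_k g(\ip{\hw_k}x+\theta_k),\qquad
J(\theta)=\frac1{2N}\sum_{i=1}^N\big(\hat f(x_i,\theta)-f(x_i)\big)^2 .
\]
Iterate $\htau^{(n+1)}=\htau^{(n)}-\gamma\nabla J(\htau^{(n)})$. Return $\hW=[\hw_1|\dots|\hw_m]$ and $\htau^{(\NGD)}$.
\end{enumerate}
\end{algo}

The original theorem leaves the threshold and the step sizes to be chosen. We allow every $\gamma_0>0$ and every $0<\gamma\le1/(\kappa^2m)$, and we take $\beta=0.99$. Remark~\ref{rem:half} covers the value $\beta=1/2$ chosen in the original proof. As in \cite{FKMR}, runs in Step~1 are carried to their limit, and no bound on the number of restarts is claimed. A run without a limit contributes nothing.

Once the recovered neurons are matched with the true ones, we write
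\begin{gather*}
e_k=\hw_k-w_k,\qquad E=\hW-W,\qquad \delta=\max_k\|e_k\|,\qquad \Delta_{W,O}=\sum_{k\ne l}|\ip{e_k}{e_l}|,\\
\Delta_{W,1}=\frac{m^{1/2}\log^{3/4}m}{D^{1/4}}\Big(\|E\|_F+\frac{\Delta_{W,O}^{1/2}}{D^{1/2}}+\Big\|\sum_ke_k\Big\|\Big).
\end{gather*}
The last quantity is the error term of \cite{FKMR}. Our argument first produces
\[
\Delta_*=\frac{m^{3/2}D^{1/4}\delta}{N^{1/2}}+\sqrt{\frac mD}\,\|E\|_F+\|v\|,
\qquad v=\sum_k\mu_ke_k,\quad \mu_k=\E\,g'(Z+\tau_k).
\]

\begin{theorem}[Main result on network reconstruction]\label{thm:main}
There are $C,D_0,\sigma>0$, depending only on $g$ and $\tau_\infty$, with the following property. Assume \eqref{eq:regime}, \emph{(M1)--(M3)} and \emph{(G1)--(G2)}. Let $t\ge1$ and
\begin{equation}\label{eq:eps}
N_h>t\Big(m+\frac{m^2\log m}D\Big),\qquad N>m\sqrt D,\qquad
\epsilon\le\frac{D^{1/2}\min\{1,\alpha^{1/2}\}}{Cm^{9/2}\log^{3/2}m}.
\end{equation}
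With probability at least $1-m^{-1}-2D^2e^{-\min\{\alpha,1\}t/C}-Cm^2e^{-\sqrt D/C}$, Algorithm~\ref{alg} terminates and, after a permutation of its output, the following statements hold.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For some $\xi\in[0,1)$,
\begin{align}
\max_k\|\hw_k-w_k\|&\le C(m/\alpha)^{1/4}\epsilon^{1/2},\label{eq:errw}\\
\|\htau^{(\NGD)}-\tau\|&\le C\Big(\frac{m^{7/4}D^{1/4}\epsilon^{1/2}}{\alpha^{1/4}N^{1/2}}+\frac{\xi^{\NGD}}{m^{1/2}}+\Delta_{W,1}\Big).\label{eq:errs}
\end{align}
\item More precisely, with $\xi_0=(1-\gamma\sigma^2/2)^{1/2}$,
\[
\delta\le Cm\epsilon/\sqrt\alpha,\qquad
\|\htau^{(n)}-\tau\|\le\xi_0^n\,m^{-1/2}+C\Delta_*\quad\text{for all }n\ge0 .
\]
\item If $m\ge(D/\log m)^{3/2}$ or $N\le m^4$, then \eqref{eq:errs} holds with $\xi=\xi_0$. In every case it holds with $\xi=\max\{\xi_0,m^{-1/(\NGD+1)}\}$.
\end{enumerate}
\end{theorem}

Part (a) is the main theorem of \cite{FKMR}; parts (b) and (c) are additions. The case distinction in (c) comes from the weighted sum $v$. In \cite[Appendix C.2.1]{FKMR}, its norm is bounded by a multiple of $\|\sum_ke_k\|$ on the ground that the $\mu_k$ have a common sign. This inference fails, since the plain sum may vanish while the weighted one does not. The effect is visible in the output of the algorithm.

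\begin{proposition}\label{prop:counter}
There is a sequence of admissible instances with $m=D\to\infty$ in which the ratio of $\liminf_n\|\htau^{(n)}-\tau\|$ to the sum of the first and third terms of \eqref{eq:errs} tends to infinity in probability. Hence $\xi$ cannot always be chosen independently of $\NGD$.
\end{proposition}

The example, given in Appendix~\ref{app:counter}, plays no role in the proof of Theorem~\ref{thm:main}. That proof combines the results of the next two sections and is completed in Appendix~\ref{app:main}.

\section{Identification of the weights}

Let $P$ be the orthogonal projection onto $\mathcal W=\operatorname{span}\{w_k\otimes w_k\}$, a space that contains every Hessian of $f$. Put $G=(\ip{w_k}{w_l}^2)_{k,l}$ and $\eta=10^{-5}$.

\begin{definition}
The weights are \emph{incoherent} if
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=1.5cm]
\item $\|W\|\le3\sqrt{m/D}$;
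\item $G\succeq0.9\,I$;
\item $\|P(u\otimes u)\|_F^2\le\max_k\ip{w_k}u^2+\eta$ for all $u\in\Sph$;
\item $\|P(w_k\otimes z)\|_F\le\eta\|z\|$ for all $k$ and all $z\perp w_k$.
\end{enumerate}
\end{definition}

Condition (A3) says that a rank-one matrix close to $\mathcal W$ is close to one of the generators. Condition (A4) says that, at a generator, the surface $\{u\otimes u:u\in\Sph\}$ meets $\mathcal W$ almost orthogonally. The first locates the accepted vectors, and the second makes $T$ contract there.

\begin{proposition}\label{prop:inc}
Under \eqref{eq:regime}, the weights are incoherent with probability at least $1-1/m$.
\end{proposition}

In the three statements that follow, the teacher is fixed, its weights are incoherent, and the assumptions of Section~\ref{sec:model} are in force.

\begin{theorem}[Weight recovery]\label{thm:weights}
Let $N_h\ge tm^2/D$ with $t\ge1$, and let $\epsilon\le\sqrt\alpha/(Cm)$. With probability at least $1-me^{-\alpha t/C}$, Step~1 terminates and, after relabeling, there are signs $s_k$ such that $\max_k\|u_k-s_kw_k\|\lesssim m\epsilon/\sqrt\alpha$.
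\end{theorem}

Both results are proved in Appendix~\ref{app:weights}.

\section{Identification of the signs and shifts}

\subsection{Parameter initialization}

Because the weight error is linear in $\epsilon$, condition \eqref{eq:eps} makes it smaller than $m^{-3}$. Entrywise estimates therefore suffice for Step~2; see Appendix~\ref{app:init}.

\begin{proposition}[Parameter initialization]\label{prop:init}
If $\epsilon\le m^{-3}$ and $\max_k\|u_k-s_kw_k\|\le m^{-3}$, then Step~2 returns $\hw_k=s_ku_k$ for all $k$, and $\|\htau^{(0)}-\tau\|\le m^{-1/2}$.
\end{proposition}

\subsection{Local convergence of gradient descent}

If the Jacobian of the residual is well conditioned, gradient descent approaches $\tau$ until its distance is of order $J(\tau)^{1/2}$. Appendix~\ref{app:gd} proves this and shows that $J(\tau)^{1/2}\lesssim\Delta_*$.

\begin{theorem}[Local convergence]\label{thm:gd}
Fix unit vectors $\hw_k$ with $\delta\le m^{-3}$ and a starting point with $\|\htau^{(0)}-\tau\|\le m^{-1/2}$. Let $N>m\sqrt D$. With probability at least $1-3me^{-\sqrt D/C}$,
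\[
\|\htau^{(n)}-\tau\|\le\xi_0^n\,\|\htau^{(0)}-\tau\|+C\Delta_*\qquad\text{for all }n\ge0,
\]
where $\xi_0=(1-\gamma\sigma^2/2)^{1/2}$ and $\sigma>0$ depends only on $g$ and $\tau_\infty$.
\end{theorem}

\section{Concluding remarks}\label{sec:concl}

The argument has two by-products. First, (M3) holds for all incoherent weights with a constant $\alpha$, which answers a question raised in \cite[Section 2]{FKMR}; see Remark~\ref{rem:M3}. Second, if Step~3 fits only the even part of $f$, the vector $v$ disappears and \eqref{eq:errs} holds with $\xi=\xi_0$ for all parameters; see Remark~\ref{rem:even}. The proof gives no polynomial bound on the number of restarts in Step~1. That would require control of the iteration far from the weights.

\appendix

\section{Proofs: Weight recovery}\label{app:weights}

The labels (T1)--(T6) refer to the standard facts in Appendix~\ref{app:aux}.

\begin{proof}[Proof of Proposition~\ref{prop:inc}]
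Here $o(1)$ denotes a quantity that is uniformly as small as we wish once $C$ and $D_0$ in \eqref{eq:regime} are large. Note that $\log^2m/D\le m\log^2m/D^2=o(1)$.

\emph{Submatrices.} Realize the $w_k$ as the normalized columns of a standard Gaussian matrix. Apply (T1) with $s^2=8|S|\log m$ to each nonempty set $S$ of columns. Apply it also with $s^2=8\log m$ to the whole matrix and, as a lower bound, to each column. Outside an event of probability $\sum_{j\ge1}m^jm^{-4j}+(m+1)m^{-4}\le4m^{-3}$, we obtain (A1) and
\begin{equation}\label{eq:rip}
\|W_S\|\le1+O\big(\sqrt{|S|\log m/D}\big)\qquad\text{for all }S,
\end{equation}
where $W_S$ consists of the columns in $S$. Since $\|W_{\{k,l\}}\|^2=1+|\ip{w_k}{w_l}|$, this gives $\ip{w_k}{w_l}^2\lesssim\log m/D$ for $k\neq l$. Together with (A1), it follows that for all $k$ and $z$
\begin{equation}\label{eq:B}
\sum_{l\ne k}\ip{w_l}{w_k}^2\ip{w_l}z^2\le B\|z\|^2,\qquad B:=\frac{c\,m\log m}{D^2},
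\end{equation}
where $c\ge4$ is an absolute constant.

\emph{The Gram matrix.} The traceless matrices $V_k=w_k\otimes w_k-I/D$ have Gram matrix $K=G-\mathbf 1\mathbf 1^\top/D\preceq G$. Write $K=(1-1/D)I+L+L^\top$, where $L$ is strictly upper triangular with columns $\ell_1=0,\ell_2,\dots,\ell_m$. Let $K_j$ be the leading $j\times j$ block of $K$, with $\|K_0\|=0$, and put
\[
Y_j=\ell_j\ell_j^\top\cdot\mathbf 1\big\{\|\ell_j\|^2\le2B,\ \|K_{j-1}\|\le2\big\}.
\]
For $a\in\R^m$ we have $\ip a{\ell_j}=\ip{w_j}{Aw_j}$ with $A=\sum_{i<j}a_iV_i$. For a fixed symmetric traceless $A$, the fourth moments of the sphere give $\E\ip{w_j}{Aw_j}^2=2\|A\|_F^2/(D(D+2))$. As $\|A\|_F^2\le\|K_{j-1}\|\|a\|^2$, we get
\[
\E[Y_j\mid w_1,\dots,w_{j-1}]\preceq4D^{-2}I .
\]
Moreover $e^{Y_j/(2B)}\preceq I+Y_j/B$. Removing $Y_m,\dots,Y_1$ in turn by the Golden--Thompson inequality yields
\[
\E\tr\exp\Big(\frac1{2B}\sum_jY_j\Big)\le m\Big(1+\frac4{BD^2}\Big)^m\le3m .
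\]
By Markov's inequality, $\|\sum_jY_j\|\le8B\log m=o(1)$ outside an event of probability $3m^{-3}$.

Exclude both bad events; their total probability is at most $7m^{-3}\le1/m$. Then $Y_j=\ell_j\ell_j^\top$ for every $j$. Indeed, \eqref{eq:B} with $k=j$ and $z=w_j$ gives $\|\ell_j\|^2\le B+m/D^2\le2B$. If the claim holds for all $i<j$, then also $\|K_{j-1}\|\le1+2\|\sum_{i<j}Y_i\|^{1/2}\le2$. Thus $\|L\|^2=\|\sum_jY_j\|=o(1)$, so $G\succeq(1-o(1))I$. In particular (A2) holds.

\emph{The projection.} For any matrix $A$, put $b_k=\ip{w_k}{Aw_k}$. Then
\begin{equation}\label{eq:proj}
\|P(A)\|_F^2=b^\top G^{-1}b\le(1+o(1))\|b\|^2 .
\end{equation}
For $A=w_k\otimes z$ with $z\perp w_k$, this and \eqref{eq:B} give (A4). For $A=u\otimes u$ we have $b_k=\ip{w_k}u^2$. Let $S$ index the $p=\lceil D/\log^2m\rceil$ largest $b_k$. By \eqref{eq:rip}, $\sum_{k\in S}b_k\le1+o(1)$, so $b_k\le2/p$ outside $S$. Hence
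\[
\|b\|^2\le(1+o(1))\max_kb_k+\frac2p\|W\|^2\le\max_kb_k+o(1),
\]
and \eqref{eq:proj} gives (A3).
\end{proof}

\begin{lemma}[Contraction]\label{lem:contr}
If the weights are incoherent and $\zeta:=\|\hP-P\|\le\eta$, then Step~1 terminates almost surely. After relabeling, $\|u_k-s_kw_k\|\le13\zeta$ for suitable signs $s_k$.
\end{lemma}

\begin{proof}
Fix $w\in\{\pm w_1,\dots,\pm w_m\}$. Put $d=1/8$ and $\mathcal C_w=\{u\in\Sph:\|u-w\|\le d\}$. Since $w\otimes w$ is a unit vector in $\mathcal W$,
\begin{equation}\label{eq:F}
\ip{\Phi(u)}u=F(u)\ge\ip uw^4-\zeta\ge1-2\|u-w\|^2-\zeta .
\end{equation}
In particular, $\|u+2\gamma_0\Phi(u)\|\ge\lambda:=1+2\gamma_0\cdot0.96$ on $\mathcal C_w$.

For $u,u'\in\mathcal C_w$, put $z=u-u'$ and $y=(u+u')/2$. Then $y\perp z$ and $\|y-w\|\le d$, so $|\ip wz|\le d\|z\|$. Also
\[
\Phi(u)-\Phi(u')=\hP(u\otimes u)z+\hP(y\otimes z+z\otimes y)u' .
\]
Replacing $\hP$ by $P$ changes the right side by at most $3\zeta\|z\|$, and $P(z\otimes y)=P(y\otimes z)$. Using $P(w\otimes w)=w\otimes w$, and applying (A4) to the part of $z$ orthogonal to $w$, we find
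\begin{align*}
\|P(u\otimes u)z\|&\le|\ip wz|+\|u\otimes u-w\otimes w\|_F\|z\|\le3d\|z\|,\\
\|P(y\otimes z)\|_F&\le\|y-w\|\|z\|+|\ip wz|+\eta\|z\|\le(2d+\eta)\|z\|.
\end{align*}
So $\Phi$ is Lipschitz on $\mathcal C_w$ with constant $7d+5\eta\le0.88$. The map $x\mapsto x/\|x\|$ is $\lambda^{-1}$-Lipschitz on $\{\|x\|\ge\lambda\}$. Therefore $T$ is Lipschitz on $\mathcal C_w$ with constant
\[
q=\frac{1+2\gamma_0\cdot0.88}{1+2\gamma_0\cdot0.96}<1 .
\]
Since $\|\Phi(w)-w\|\le\zeta$, comparing $w+2\gamma_0\Phi(w)$ with $(1+2\gamma_0)w$ gives
\[
\|T(w)-w\|\le2\gamma_0\zeta/\lambda=12.5\,\zeta(1-q)\le d(1-q).
\]
Thus $T$ maps $\mathcal C_w$ into itself. By the contraction principle it has a unique fixed point $u_w$ there, this point attracts all of $\mathcal C_w$, and $\|u_w-w\|\le12.5\,\zeta$. By \eqref{eq:F}, $F(u_w)>0.99$. As $T$ is odd, $u_{-w}=-u_w$.

Conversely, let $u$ be an accepted limit. It is a fixed point, because $T$ is continuous. By (A3), $\max_k\ip{w_k}u^2>0.99-2\eta>(1-d^2/2)^2$, so $u$ lies in some $\mathcal C_w$ and equals $u_w$. The $2m$ caps are disjoint by (A2), and each has positive measure. Hence Step~1 almost surely collects exactly one vector from each pair $\pm u_{w_k}$.
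\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
As the columns of $W$ are unit vectors, every diagonal matrix $\Lambda$ satisfies
\begin{equation}\label{eq:diag}
\|W\Lambda W^\top\|_F\le\|W\|\,\|W\Lambda\|_F=\|W\|\,\|\Lambda\|_F .
\end{equation}
Thus $\|\nabla^2f(x)\|_F^2\le9\kappa^2m^2/D$ for all $x$. Let $M$ be the analogue of $\hM$ with exact Hessians. Apply (T2) on the $m$-dimensional space $\mathcal W$. By (M3), the $m$-th singular value of $M$ satisfies $\sigma_m(M)^2\ge N_h\alpha/2$ with probability at least $1-me^{-\alpha t/(72\kappa^2)}$.

By (G2), $\|\hM-M\|\lesssim m\epsilon\sqrt{N_h}$. Since $M$ has rank $m$, we have $\|(I-\hP)\hM\|=\sigma_{m+1}(\hM)\le\|\hM-M\|$. The range of $M$ is $\mathcal W$, so
\[
\|\hP-P\|=\|(I-\hP)P\|\le\frac{\|(I-\hP)M\|}{\sigma_m(M)}\le\frac{2\|\hM-M\|}{\sigma_m(M)}\lesssim\frac{m\epsilon}{\sqrt\alpha}\le\frac1C .
\]
Lemma~\ref{lem:contr} finishes the proof.
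\end{proof}

\begin{remark}[The threshold $1/2$]\label{rem:half}
This remark is not used elsewhere. For symmetric approximate Hessians and small $\gamma_0$, almost every run converges to a second-order critical point $u$ of $F$; see \cite{KP} and \cite[Section 3]{KKP}. With $A=\hP(u\otimes u)$, this means that $Au=F(u)u$ and $F(u)\ge\ip{Ay}y+2\|\hP(u\otimes y)\|_F^2$ for all unit $y\perp u$ \cite[Proposition 3]{KKP}.

By (A3), some weight has the form $w_k=au+by$, with such a $y$ and $a^2\ge F(u)-2\eta$. Now $a^2F(u)+b^2\ip{Ay}y=\ip{Aw_k}{w_k}\ge a^2-\eta$ and $\|\hP(u\otimes y)\|_F^2\ge a^2b^2-\eta$. Multiplying the second-order condition by $b^2$ gives $F(u)\ge a^2+2a^2b^4-3\eta$, so $2a^2b^4\le5\eta$. If $F(u)>1/2$, then $b^2<0.01$ and $u$ lies in a cap. So $\beta=1/2$ and $\beta=0.99$ almost surely accept the same vectors.
\end{remark}

\section{Proofs: Parameter initialization}\label{app:init}

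\begin{proof}[Proof of Proposition~\ref{prop:init}]
Put $c_{n,l}=s_l^ng^{(n)}(\tau_l)$ for $n=2,3$. By (G2),
\[
\Delta^n[f(\cdot\,u_k)](0)=\sum_lc_{n,l}\ip{s_lw_l}{u_k}^n+O(m\epsilon)=(\hG_nc_n)_k+O(m^{-2}).
\]
Lemma~\ref{lem:gram}(i) gives $\|\hG_n^{-1}\|\le2$, so $\|\hat c_n-c_n\|\lesssim m^{-3/2}$. On $\mathcal I$, the function $g'''$ has the sign of $g'''(0)$ and modulus at least $\vartheta$. Hence $\hat c_{3,k}\,g'''(0)$ has sign $s_k$. Next, $g''(\htau_k^{(0)})$ is the projection of $\hat c_{2,k}$ onto the interval $g''(\mathcal I)$, which contains $c_{2,k}$. Therefore
\[
\vartheta\,|\htau^{(0)}_k-\tau_k|\le|g''(\htau^{(0)}_k)-c_{2,k}|\le|\hat c_{2,k}-c_{2,k}|,
\]
and $\|\htau^{(0)}-\tau\|=O(m^{-3/2})\le m^{-1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

Write $J=\frac12\|R\|^2$, where the residual $R$ and its Jacobian $A$ are
\[
R(\theta)_i=\frac{\hat f(x_i,\theta)-f(x_i)}{\sqrt N},\qquad
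A(\theta)_{ik}=\frac{g'(\ip{\hw_k}{x_i}+\theta_k)}{\sqrt N}.
\]
Put $\rho=\|R(\tau)\|$. The first lemma is deterministic.

\begin{lemma}[Descent]\label{lem:descent}
Suppose that $A(\tau)^\top A(\tau)\succeq\sigma^2I$, and that $\|\htau^{(0)}-\tau\|$ and $2\rho/\sigma$ are at most $\sigma/(4\kappa)$. Then $\|\htau^{(n)}-\tau\|\le\xi_0^n\|\htau^{(0)}-\tau\|+2\rho/\sigma$ for all $n$.
\end{lemma}

\begin{proof}
Let $\theta=\tau+h$ with $\|h\|\le\sigma/(4\kappa)$, and abbreviate $R=R(\theta)$, $A=A(\theta)$. Taylor's formula, applied to each neuron, gives
\[
\|R-Ah\|\le\rho+\tfrac\kappa2\|h\|^2\le\rho+\tfrac\sigma8\|h\|,\qquad
\|Ah\|\ge\|A(\tau)h\|-\kappa\|h\|^2\ge\tfrac{3\sigma}4\|h\| .
\]
One gradient step replaces $h$ by $h^+=h-\gamma A^\top R$. Since $\gamma\|A\|^2\le\gamma\kappa^2m\le1$,
\begin{align*}
\|h^+\|^2&\le\|h\|^2-2\gamma\ip{Ah}R+\gamma\|R\|^2
=\|h\|^2-\gamma\|Ah\|^2+\gamma\|R-Ah\|^2\\
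&\le\big(1-\tfrac9{16}\gamma\sigma^2+\tfrac1{32}\gamma\sigma^2\big)\|h\|^2+2\gamma\rho^2
\le\xi_0^2\|h\|^2+(1-\xi_0^2)(2\rho/\sigma)^2 .
\end{align*}
The right side is a convex combination, as $\gamma\sigma^2\le\gamma\|A(\tau)\|^2\le1$. So $\|h^+\|\le\sigma/(4\kappa)$, and the estimate can be iterated.
\end{proof}

\begin{lemma}[Residual at the true shifts]\label{lem:res}
With probability at least $1-2e^{-\sqrt D/C}$, we have $\rho\lesssim\Delta_*$.
\end{lemma}

\begin{proof}
Let $r(x)=\hat f(x,\tau)-f(x)$. Both $\ip{\hw_k}X$ and $\ip{w_k}X$ are standard Gaussians, so $\E r(X)=0$ and $\E\nabla r(X)=v$. Apply the Poincar\'e inequality (T4) to $r-\ip v\cdot$ and then to each partial derivative:
\[
\|r-\ip v\cdot\|_{L^2}^2\le\E\|\nabla r(X)-v\|^2\le\E\|\nabla^2r(X)\|_F^2 .
\]
Let $\Lambda$ and $\widehat\Lambda$ be diagonal, with entries $g''(\ip{w_k}x+\tau_k)$ and $g''(\ip{\hw_k}x+\tau_k)$. Then
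\[
\nabla^2r(x)=E\widehat\Lambda\hW^\top+W\widehat\Lambda E^\top+W(\widehat\Lambda-\Lambda)W^\top .
\]
Here $\|\widehat\Lambda\|\le\kappa$, $\|\widehat\Lambda-\Lambda\|_F\le\kappa\|E^\top x\|$ and $\|\hW\|\le\|W\|+\sqrt m\,\delta\le2\|W\|$. With \eqref{eq:diag} we get $\|\nabla^2r(x)\|_F\le\kappa\|W\|(3\|E\|_F+\|E^\top x\|)$. Since $\E\|E^\top X\|^2=\|E\|_F^2$, condition (A1) yields
\begin{equation}\label{eq:poinc}
\|r-\ip v\cdot\|_{L^2}\le12\kappa\sqrt{m/D}\,\|E\|_F .
\end{equation}
In particular $\|r\|_{L^2}\lesssim\Delta_*$.

It remains to pass to the sample. Since $|r(x)|\le\kappa\sum_k|\ip{e_k}x|$, the subgaussian norm of $r(X)$ is $O(\sum_k\|e_k\|)$. This sum is at most $\sqrt m\|E\|_F$ and at most $m\delta$. By (T3) with $s=D^{1/4}N^{-1/2}$, with the stated probability,
\[
\rho^2=\frac1N\sum_ir(x_i)^2\lesssim\|r\|_{L^2}^2+\|E\|_F\cdot\frac{m^{3/2}D^{1/4}\delta}{N^{1/2}}\lesssim\Delta_*^2 .\qedhere
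\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Lemma~\ref{lem:gram}(ii) with $\varphi=g'$ gives $\E[A(\tau)^\top A(\tau)]\succeq\omega I$. Set $\sigma^2=\omega/2$. The matrix $A(\tau)^\top A(\tau)$ is a sum of $N$ independent positive semidefinite matrices of norm at most $\kappa^2m/N\le\kappa^2/\sqrt D$. By (T2), it is at least $\sigma^2I$ with probability at least $1-me^{-\omega\sqrt D/(8\kappa^2)}$. Each term of $\Delta_*$ is $O(m\delta)$, so on the event of Lemma~\ref{lem:res} we have $\rho\lesssim\Delta_*\lesssim m^{-2}$. As $m\ge D_0$ is large, Lemma~\ref{lem:descent} applies.
\end{proof}

\begin{remark}[Fitting the even part]\label{rem:even}
Suppose that Step~3 also queries $-x_i$ and replaces $\hat f-f$ by its even part. The even part of $r$ has $L^2$ norm at most the left side of \eqref{eq:poinc}. The even part of $g'(\cdot+b)$ is not affine, since its second derivative at $0$ is $g'''(b)\ne0$, so the proof of Lemma~\ref{lem:gram}(ii) applies to it. All other estimates are unchanged. Thus Theorem~\ref{thm:gd} holds for this variant, with another $\sigma$, without the term $\|v\|$.
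\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Condition \eqref{eq:eps} implies $\epsilon\le\min\{1,\sqrt\alpha\}/(Cm^4)$. By Proposition~\ref{prop:inc} and Theorem~\ref{thm:weights}, Step~1 recovers the weights up to sign with error $O(m\epsilon/\sqrt\alpha)\le m^{-3}$. Proposition~\ref{prop:init} supplies the signs and the starting point. The samples in Step~3 are new, so Theorem~\ref{thm:gd} applies and gives (b). The failure probability is at most $m^{-1}+me^{-\alpha t/C}+3me^{-\sqrt D/C}$, which is within the stated bound.

Put $\delta_0=(m/\alpha)^{1/4}\epsilon^{1/2}$. By (b) and \eqref{eq:eps},
\[
\delta\lesssim\frac{m\epsilon}{\sqrt\alpha}=\delta_0\Big(\frac{m^{3/2}\epsilon}{\sqrt\alpha}\Big)^{1/2}\le\frac{\delta_0D^{1/4}}{m^{3/2}}\le\delta_0,
\]
which proves \eqref{eq:errw}. The first term of \eqref{eq:errs} is $H:=m^{3/2}D^{1/4}\delta_0N^{-1/2}$, so $\Delta_*\lesssim H+\Delta_{W,1}+\|v\|$. We bound $\|v\|$ in three ways.
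\begin{itemize}
\item If $m\ge(D/\log m)^{3/2}$, then $\|v\|\le\kappa(\|E\|_F^2+\Delta_{W,O})^{1/2}\lesssim\Delta_{W,1}$.
\item If $N\le m^4$, then $\|v\|\le\kappa m\delta\lesssim\delta_0D^{1/4}m^{-1/2}\le H$.
\item In every case, $\|v\|\le\kappa m^{-2}\le\kappa\,\xi^{\NGD}m^{-1/2}$ whenever $\xi\ge m^{-1/(\NGD+1)}$.
\end{itemize}
Inserting these bounds in (b) proves (c), and hence (a).
\end{proof}

\section{Auxiliary results}\label{app:aux}

We use the following standard facts.
\begin{enumerate}[label=\textbf{(T\arabic*)},leftmargin=1.3cm]
\item A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$. If $b=1$, its norm is below $\sqrt a-1-s$ with probability at most $e^{-s^2/2}$ \cite[Theorem II.13]{DS}.
\item Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $K$, with $\E Y\succeq\lambda I$. Then $Y\succeq\frac\lambda2I$ with probability at least $1-me^{-\lambda/(8K)}$ \cite[Section 5]{Tro}.
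\item Let $Y_1,\dots,Y_N$ be i.i.d.\ with subgaussian norm at most $K$, and let $0<s\le1$. Then $\frac1N\sum_iY_i^2\le\E Y_1^2+sK^2$ with probability at least $1-2e^{-cNs^2}$, where $c>0$ is absolute \cite[Sections 2.7--2.8]{Ver}.
\item Every $\psi\in\mathcal C^1(\R^D)$ satisfies $\operatorname{Var}\psi(X)\le\E\|\nabla\psi(X)\|^2$ \cite[Theorem 3.20]{BLM}.
\item If $\varphi,\psi\in L^2$ have coefficients $\varphi_n,\psi_n$ in the orthonormal Hermite basis, then $\E[\varphi(\ip uX)\psi(\ip{u'}X)]=\sum_{n\ge0}\varphi_n\psi_n\ip u{u'}^n$ for unit vectors $u,u'$ \cite[Section 11.2]{OD}.
\item Symmetric matrices satisfy the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$. The entrywise product $A\odot B$ of positive semidefinite matrices is positive semidefinite. Orthogonal projections of equal rank satisfy $\|P'-P\|=\|(I-P')P\|$. See \cite{Bha}.
\end{enumerate}

\begin{lemma}\label{lem:gram}
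Assume \emph{(A2)}, and let $u_k$ be unit vectors with $\min_\pm\|u_k\pm w_k\|\le1/(10m)$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item For every $n\ge2$, the matrix $\hG_n=(\ip{u_k}{u_l}^n)_{k,l}$ satisfies $\hG_n\succeq I/2$.
\item If $\varphi$ is Lipschitz and not affine, there is $\omega=\omega(\varphi,\tau_\infty)>0$ such that
\[
\big(\E[\varphi(\ip{u_k}X+\tau_k)\,\varphi(\ip{u_l}X+\tau_l)]\big)_{k,l}\succeq\omega I .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The entries of $\hG_2-G$ have modulus at most $0.4/m$, so $\hG_2\succeq I/2$. Then $\hG_n-I/2=(\hG_2-I/2)\odot\hG_{n-2}\succeq0$ by (T6).

(ii) Let $H_n$ be the diagonal matrix of the $n$-th Hermite coefficients of the functions $\varphi(\cdot+\tau_k)$. By (T5) and (i), the matrix in question is $\sum_{n\ge0}H_n\hG_nH_n\succeq\frac12\sum_{n\ge2}H_n^2$. The $k$-th diagonal entry of the last sum is the squared $L^2$ distance from $\varphi(\cdot+\tau_k)$ to the affine functions. This distance is positive and continuous in $\tau_k\in\mathcal I$, hence bounded below.
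\end{proof}

\begin{remark}\label{rem:M3}
The matrix in (M3) equals $U\Sigma U^\top$, where $U$ has columns $w_k\otimes w_k$ and $\Sigma$ is the matrix in Lemma~\ref{lem:gram}(ii) for $u_k=w_k$ and $\varphi=g''$. This function is Lipschitz, bounded and nonconstant, so the lemma applies. Since $U^\top U=G$, condition (A2) implies (M3) with $\alpha=0.9\,\omega(g'',\tau_\infty)$. This is the route suggested in \cite[Section 2]{FKMR}.
\end{remark}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Take $g=\sin$, $\tau_\infty=1$ and $m=D$. This activation satisfies all the conditions of \cite{FKMR}, including the sign conditions on $g'$ that we omitted. Let $a_k,b_k$ be the first two coordinates of $w_k$, and set $\tau_k=\mathbf 1\{a_k>0\}$. The shifts thus depend on the weights, which the theorem permits. We take $\alpha$ constant by Remark~\ref{rem:M3}, $t=D$ and $N=\lceil\epsilon^{-2}\rceil$, and we work on the good events of the proof above.

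Below, $O_P$ denotes boundedness in probability as $D\to\infty$, and $O_D$ denotes boundedness in probability as $\epsilon\to0$ with $D$ fixed. We choose $\epsilon=\epsilon(D)$ so small that \eqref{eq:eps} holds and all terms $O_D(\epsilon^{3/2})$ below are $O_P(\epsilon)$. These include the first term of \eqref{eq:errs}.

\emph{The weight errors.} Let $\Delta_0^n$ be central differences of accuracy $\epsilon^2$, and let $Q$ rotate the first two coordinates by the angle $\epsilon$. Use $Q\,\Delta_0^2[\cdot]\,Q^\top$ for Hessians and $\Delta_0^n$ for scalar derivatives. This scheme satisfies (G2). Step~1 commutes with rotations, so Theorem~\ref{thm:weights} for $\Delta_0^2$ and Proposition~\ref{prop:init} give $\hw_k=Qw_k+O_D(\epsilon^2)$. That is,
\[
e_k=\epsilon\,(-b_k,a_k,0,\dots,0)+O_D(\epsilon^2).
\]
We have $\|a\|,\|b\|\le\|W\|\le3$ and $\Delta_{W,O}\le m\|E\|_F^2$, and the sums $\sum a_k$, $\sum b_k$ have second moment $1$. Hence
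\begin{equation}\label{eq:small}
\|E\|_F=O_P(\epsilon),\qquad \Delta_{W,1}=O_P(\epsilon D^{1/4}\log^{3/4}D).
\end{equation}
On the other hand, $\mu_k=e^{-1/2}\cos\tau_k$. Both $\ip\mu a$ and $\ip\mu b$ have variance at most $1$. The second has mean zero, while the first has mean $e^{-1/2}(\cos1-1)\,D\,\E\max\{a_1,0\}\asymp-\sqrt D$. So, with probability tending to one, the second coordinate of $v$ has modulus of order $\epsilon\sqrt D$. The rest of $v$ has norm $O_P(\epsilon)$.

\emph{A test function.} From now on, expectations are over $X$ only. For $z\in\R^m$ put $\psi_z(x)=\sum_kz_k\cos(\ip{w_k}x+\tau_k)$. By (T4), $\operatorname{Var}\psi_z\le9\|z\|^2$. Let $\bar b$ be the average of the $b_k$ with $\tau_k=1$, and let $y_k=\tau_k(b_k-\bar b)$. Then
\[
\E\psi_y=0,\qquad \E\nabla\psi_y=-e^{-1/2}\sin(1)\,Wy,\qquad \|Wy\|\le9,
\]
and $(Wy)_2=\|y\|^2\to1/2$ in probability. By \eqref{eq:poinc} and Gaussian integration by parts, with probability tending to one,
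\begin{equation}\label{eq:large}
|\E[r\psi_y]|\ge|\ip v{\E\nabla\psi_y}|-O_P(\epsilon)\gtrsim\epsilon\sqrt D .
\end{equation}

\emph{The limit of gradient descent.} The iterates stay in the ball $\|\theta-\tau\|\le\sigma/4$, where $\|\nabla^2J\|\le m+\|R\|\le3m/2<2/\gamma$. So each step lowers $J$ by at least $\frac\gamma4\|\nabla J\|^2$, and every limit point $\tau+h$ is stationary. By Lemma~\ref{lem:descent}, $h=O_D(\epsilon)$. Expand the identity $\ip{\nabla J(\tau+h)}y=0$ to first order, and replace sample means by expectations using Chebyshev's inequality and $N\ge\epsilon^{-2}$. This gives $\E[(r+\psi_h)\psi_y]=O_D(\epsilon^2)$, uniformly over the limit points, since $\psi_h$ is linear in $h$.

As $\psi_y$ is centered, $|\E[\psi_h\psi_y]|\le9\|h\|\|y\|\le27\|h\|$. So \eqref{eq:large} forces $\|h\|\gtrsim\epsilon\sqrt D$. Comparison with \eqref{eq:small} proves the claim.
\end{proof}

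\begin{thebibliography}{99}
\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{BMMP} A.~S. Bandeira, A.~Maillard, S.~Mendelson and E.~Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.
\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{FFKR} C.~Fiedler, M.~Fornasier, T.~Klock and M.~Rauchensteiner. Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. \emph{Appl. Comput. Harmon. Anal.} 62, 2023.
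\bibitem{FKMR} M.~Fornasier, T.~Klock, M.~Mondelli and M.~Rauchensteiner. Finite sample identification of wide shallow neural networks with biases. arXiv:2211.04589, November 2022. Journal version: Efficient identification of wide shallow neural networks with biases, \emph{Appl. Comput. Harmon. Anal.} 77, 101749, 2025. Our references and comments concern the arXiv text.
\bibitem{FVD} M.~Fornasier, J.~Vyb\'iral and I.~Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. \emph{Inf. Inference} 10, 2021.
\bibitem{GT} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
\bibitem{HNS} M.~Hanke, A.~Neubauer and O.~Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.} 72, 1995.
\bibitem{JSA} M.~Janzamin, H.~Sedghi and A.~Anandkumar. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv:1506.08473.
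\bibitem{KKP} J.~Kileel, T.~Klock and J.~M. Pereira. Landscape analysis of an improved power method for tensor decomposition. \emph{NeurIPS}, 2021. arXiv:2110.15821.
\bibitem{KP} J.~Kileel and J.~M. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem{Sus} H.~J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5, 1992.
\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
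\bibitem{ZSJBD} K.~Zhong, Z.~Song, P.~Jain, P.~L. Bartlett and I.~S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. \emph{ICML}, 2017.
\end{thebibliography}

\end{document}
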